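\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\nB}[1]{\|#1\|_{\mathcal{B}}}

\newtheorem{rem}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{Sampling Limits of Constant-Gain Distributed Observers for Unstable Linear Systems without a Common Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
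This paper asks how slowly a network of agents can sample an unstable linear system when each agent follows its own aperiodic clock and runs a linear observer with constant gains. All eigenvalues $\lambda_j$ of the system have positive real parts, and convergence must be uniform over all schedules whose intervals are at most $h$. For scalar outputs and real eigenvalues, every such observer, of any order and on any graph, needs at least $\ell/24$ agents, where $\ell=\sum_j(1-e^{-h\lambda_j})$. Conversely, with suitably chosen outputs, $g+4\ell$ agents suffice on every strongly connected graph. Here $g$ is the largest geometric multiplicity, which is itself a lower bound. For complex eigenvalues the necessary condition holds with a logarithmic factor. For given outputs of any dimension and a strongly connected graph, a subspace condition is necessary and sufficient for every $h$ to be attainable. Two examples illustrate the results.
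\end{abstract}

\section{Introduction}

A distributed observer reconstructs, at every node of a network, the state of a linear time-invariant (LTI) system
\begin{align}
\dot x(t)=Ax(t),\qquad x(t)\in\R^n.\label{plant}
\end{align}
Agent $i\in\mathcal V=\{1,\dots,N\}$ communicates with its neighbours and measures only
\begin{align}
y_i(t)=C_ix(t),\qquad C_i\in\R^{p_i\times n}.\label{output}
\end{align}

On a strongly connected graph it is enough that $(A,C)$ be observable, where $C=\col(C_1,\dots,C_N)$. Observers under this joint observability condition were constructed in \cite{park,wangmorse,mitra,han,kim}. Intermittent communication was treated by hybrid methods in \cite{li,bertollo}. The observer of \cite{wlm} tolerates bounded offsets between the clocks of the agents. That of \cite{dolee} tolerates random activations, provided that its step size is small enough.

Wang, Pan and Guay \cite{wpg} considered the case in which both the measurements and the exchanged estimates are sampled aperiodically, at instants shared by all agents. Each agent estimates its observable part alone and obtains the remainder by consensus. For given gains, their algorithm returns a number $h_{\max}$ below which all sampling intervals are safe. Sufficient conditions of this kind are also known for a single observer \cite{ferrante,ferranteseuret,karafyllis}. They do not tell whether other gains, more observer states or more agents would allow much longer intervals.

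Fewer necessary conditions are available. The closest one is due to Wang, Shu and Chen \cite{wsc}, who found all feasible periods for a leader-following observer with one scalar gain and a common periodic clock. Limits in terms of unstable eigenvalues are known for finite data rates \cite{nair}, fading channels \cite{elia} and independent packet losses \cite{sinopoli}. They do not apply here, since our samples are exact and the intervals between them are bounded.

This paper studies the best sampling bound that any linear constant-gain design can guarantee when the agents do not share their sampling instants. Throughout, the eigenvalues of $A$ have positive real parts. We obtain three results.
\begin{enumerate}
\item With scalar outputs and real eigenvalues, every allowable bound $h$ satisfies $\sum_j(1-e^{-h\lambda_j})\le24\rank C$, whatever the graph and the order of the observer (Theorem~\ref{thmconv}). Complex eigenvalues cost at most a logarithmic factor. To our knowledge, no earlier necessary condition of this kind covers all constant-gain distributed observers.
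\item For real eigenvalues and freely chosen scalar outputs, a sample-and-hold observer attains the smallest possible number of agents up to an absolute factor, on every strongly connected graph (Theorem~\ref{thmnumber}). Theorem~\ref{thmhall} treats distinct eigenvalues when each agent is blind to prescribed modes. We also give outputs for which estimating each observable part alone, as in \cite{wpg}, loses a factor of order $N$.
\item For given outputs of any dimension on a strongly connected graph, we determine exactly when there is no sampling limit at all (Theorem~\ref{thmunlimited}).
\end{enumerate}

Section~\ref{sec2} describes the class of observers and collects three lemmas. Section~\ref{sec3} contains the design and the converse results. Section~\ref{sec4} gives examples, and Section~\ref{sec5} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $e_i$ is the $i$-th unit column, and $\mathrm j=\sqrt{-1}$. For $S\subseteq\mathcal V$ we write $S^c=\mathcal V\setminus S$ and $D_S=\sum_{i\in S}e_ie_i^T$. The restriction of $A$ to an invariant subspace $\mathcal X$ is $A|\mathcal X$. The smallest $A$-invariant subspace containing $\mathcal S$ is $\langle A,\mathcal S\rangle$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$, counted with algebraic multiplicity, then
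\begin{align}
\ell_h(A)\triangleq\sum\nolimits_{j=1}^n\big(1-e^{-h\re\lambda_j}\big).\label{load}
\end{align}

\section{Problem Formulation and Assumptions}\label{sec2}

\subsection{Graph and sampling schedules}

The network is a directed graph $\mathcal G$ on $\mathcal V$, and $\mathcal N_i$ is the set of agents that agent $i$ can read. If $\mathcal G$ is strongly connected, every $b\in\mathcal V$ is the root of a directed spanning tree. We fix one such tree for each $b$ and write $\pi_b(i)\in\mathcal N_i$ for the parent of $i\ne b$ in it.

An \emph{$h$-schedule} gives each agent a sequence $t_0^i<t_1^i<\cdots$ tending to infinity, with
\begin{align*}
0\le t_0^i\le h,\qquad t_{k+1}^i-t_k^i\le h .
\end{align*}
The sequences of different agents need not be related, and they may have instants in common.

\subsection{Agent's dynamics}

A \emph{constant-gain distributed observer} has the form
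\begin{subequations}\label{obs}
\begin{align}
\dot\xi_i(t)&=F_i\xi_i(t),\quad t\notin\{t_k^i\},\qquad \hat x_i=H_i\xi_i,\\
\xi_i(t^+)&=\!\!\sum_{j\in\mathcal N_i\cup\{i\}}\!\!J_{ij}\xi_j(t)+G_iy_i(t),\quad t\in\{t_k^i\}.\label{jump}
\end{align}
\end{subequations}
The matrices are real and constant, and each $\xi_i$ may have any finite dimension. Solutions are left-continuous, so agents that sample at the same instant read each other's states from before the update. We put $\xi=\col(\xi_1,\dots,\xi_N)$ and $\tilde x_i=\hat x_i-x$.

The class \eqref{obs} allows impulsive corrections, intersample predictors and finite buffers of past data. It also contains the observers given on $[t_k^i,t_{k+1}^i)$ by
\begin{align}
\dot{\hat x}_i(t)={}&A\hat x_i(t)+L_i\big(C_i\hat x_i(t_k^i)-y_i(t_k^i)\big)\nonumber\\
&+\sum\nolimits_{j\in\mathcal N_i}M_{ij}\big(\hat x_j(t_k^i)-\hat x_i(t_k^i)\big).\label{hold}
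\end{align}
For these, $\xi_i$ consists of $\hat x_i$ and the held correction. The observer of \cite{wpg} is of the form \eqref{hold}, with $t_k^i=t_k$ and $M_{ij}=\gamma M_i$.

\subsection{Problem Formulation}

\begin{Definition}
A number $h>0$ is \emph{allowable} for the observer \eqref{obs} if there are $M,\alpha>0$ such that
\begin{align}
\|\tilde x_i(t)\|\le Me^{-\alpha t}\big(\|x(0)\|+\|\xi(0)\|\big)\label{allow}
\end{align}
for all $t\ge0$, all $i\in\mathcal V$, all initial states and all $h$-schedules.
\end{Definition}

If $h$ is allowable, so is every smaller positive number.

\begin{prob}[Sampling Limit Problem]\label{prob1}
Determine how large an allowable $h$ can be made by the choice of the observer \eqref{obs}, and how many agents a prescribed $h$ requires.
\end{prob}

\subsection{Assumptions and Lemmas}

Each result names those of the following assumptions that it needs.

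\begin{ass}\label{a1}
Every eigenvalue of $A$ has positive real part.
\end{ass}
\begin{ass}\label{a2}
The outputs are scalar: $p_i=1$ for all $i\in\mathcal V$.
\end{ass}
\begin{ass}\label{a3}
The graph $\mathcal G$ is strongly connected.
\end{ass}

\begin{rem}\label{remrestrict}
Let $\mathcal X$ be $A$-invariant. Taking $x(0)\in\mathcal X$ and projecting each $\hat x_i$ onto $\mathcal X$ gives an observer \eqref{obs} for $A|\mathcal X$, for which the same $h$ is allowable. Our necessary conditions therefore apply to the strictly unstable part of any system, even if Assumption~\ref{a1} fails.
\end{rem}

The first lemma is a form of Jensen's inequality for zeros.

\begin{lem}\label{lemjensen}
Let $\phi$ be holomorphic in the open unit disk, with $|\phi|\le B$ and $|\phi(\zeta_0)|\ge1$. Then any finite list $(\zeta_j)$ of its zeros, repeated at most to their multiplicities, satisfies
\begin{align*}
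\sum\nolimits_j(1-|\zeta_j|^2)\le2\,\frac{1+|\zeta_0|}{1-|\zeta_0|}\,\ln B .
\end{align*}
\end{lem}
\begin{IEEEproof}
Put $\beta_j=|\zeta_0-\zeta_j|/|1-\bar\zeta_j\zeta_0|$. Dividing $\phi$ by its Blaschke factors and using the maximum principle gives $B\prod_j\beta_j\ge1$. It remains to note that
$-2\ln\beta_j\ge1-\beta_j^2\ge\frac{1-|\zeta_0|}{1+|\zeta_0|}(1-|\zeta_j|^2)$.
\end{IEEEproof}

\begin{lem}[\cite{lst}]\label{lemlst}
Consider finitely many jobs of size at most $s$, each with a set of permitted machines. If the jobs can be split among permitted machines so that every load is at most $\sigma$, then they can be assigned whole to permitted machines so that every load is at most $\sigma+s$.
\end{lem}

The design is assembled from single loops
\begin{align}
\dot z(t)=A_0z(t)+B_0z(t_k)+d(t),\quad t\in[t_k,t_{k+1}).\label{loop}
\end{align}
We call $(A_0,B_0)$ \emph{$h$-stable} if there are $M,\alpha>0$ such that, for every sequence $t_k\to\infty$ with intervals in $(0,h]$,
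\begin{align}
\|z(t)\|\le{}&Me^{-\alpha(t-t_0)}\|z(t_0)\|\nonumber\\
&+M\int_{t_0}^te^{-\alpha(t-s)}\|d(s)\|\,ds.\label{iss}
\end{align}
The next lemma is proved in Appendix~\ref{appa}. Its second part combines the classical gain that reflects the unstable poles with the small-gain treatment of sampling in \cite{mirkin}.

\begin{lem}\label{lemloop}
Let the eigenvalues of the real matrix $A_0$ satisfy $\re\lambda>0$ and $|\im\lambda|\le\omega$.
\begin{enumerate}
\item If $h\omega\le1$, then $(A_0,-A_0-\epsilon I)$ is $h$-stable for all small $\epsilon>0$.
\item Let $c$ be a row with $(A_0,c)$ observable. If $A_0$ is $1\times1$, or if $h(\tr A_0+\omega)<\pi/4$, then $(A_0,lc)$ is $h$-stable for some column $l$.
\end{enumerate}
\end{lem}

\section{Main Results}\label{sec3}

\subsection{Distributed Observer Design}

Each agent is made responsible for one block of the state, and its estimate of that block travels along its tree. This cascade structure comes from Mitra and Sundaram \cite{mitra}.

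Suppose that $x=\col(x^1,\dots,x^N)$, where empty blocks are permitted, and that $A$ is block lower triangular with diagonal blocks $A_1,\dots,A_N$. Write $x^b=E_b^Tx$, and let $C_b=c_bE_b^T$ with $(A_b,c_b)$ observable. In \eqref{hold} we take
\begin{align}
L_i=E_il_i,\quad M_{ij}=\!\!\sum_{b\ne i:\,\pi_b(i)=j}\!\!E_b(A_b+\epsilon I)E_b^T.\label{gains}
\end{align}

\begin{lem}\label{lemdesign}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\omega=\max_j|\im\lambda_j|\le1/h$. Suppose that each nonempty $A_b$ is $1\times1$ or satisfies $h(\tr A_b+\omega)<\pi/4$. With $l_b$ and $\epsilon$ from Lemma~\ref{lemloop}, $h$ is allowable for \eqref{hold}, \eqref{gains}. This remains true, with the same gains, after any sufficiently small change of $C_1,\dots,C_N$ in \eqref{output} and \eqref{hold}.
\end{lem}
\begin{IEEEproof}
Order the error blocks $\tilde x_i^b$ first by $b$ and then by the depth of $i$ in the tree of $b$. From time $t_0^i$ on, $\tilde x_i^b$ obeys \eqref{loop} with $A_0=A_b$ and $t_k=t_k^i$. Here $B_0=l_bc_b$ if $i=b$, and $B_0=-A_b-\epsilon I$ otherwise. The input $d$ is a fixed linear function of present and held values of earlier blocks. Each loop is $h$-stable by Lemma~\ref{lemloop}.

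Put $\beta=\|x(0)\|+\|\xi(0)\|$, and add a disturbance $w$ to the equation of $\tilde x=\col(\tilde x_1,\dots,\tilde x_N)$. Held values are at most $h$ old, and on $[0,t_0^i]$ agent $i$ holds a correction of norm at most $\beta$. Induction along the order with \eqref{iss} therefore gives, for new constants $M,\alpha>0$,
\begin{align*}
\|\tilde x(t)\|\le Me^{-\alpha t}\beta+M\int_0^te^{-\alpha(t-s)}\|w(s)\|\,ds .
\end{align*}
With $w=0$ this is \eqref{allow}.

Changing each $C_i$ by $C_i'$, with $\|C_i'\|\le\delta$, produces $w_i(t)=L_iC_i'\tilde x_i(t_k^i)$. Then $m(t)=\sup_{s\le t}e^{\alpha s/2}\|\tilde x(s)\|$ satisfies $m(t)\le M\beta+M'\delta m(t)$, where $M'$ does not depend on the schedule. So \eqref{allow} persists when $M'\delta<1$.
\end{IEEEproof}

\subsection{Converse Analysis}

In this subsection Assumptions~\ref{a1} and \ref{a2} hold, and $h$ is allowable for some observer \eqref{obs}. By comparing schedules we shall construct a holomorphic function of controlled growth that vanishes at every $e^{-h\lambda_j/2}$. Lemma~\ref{lemjensen} then bounds $\ell_h(A)$, much as in the derivation of sensitivity integrals \cite{freudenberg}.

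Put $\tau=h/2$ and $Z=e^{-A\tau}$, so that $\|Z^l\|$ decays geometrically. We use only schedules on the grid $\{0,\tau,2\tau,\dots\}$ in which no agent skips two consecutive points. If $S$ is the set of agents that skip the point $k\tau$, then
\begin{align}
\xi(k\tau+\tau)=\Phi_S\,\xi(k\tau)+\Gamma D_{S^c}Cx(k\tau),\label{step}
\end{align}
where $\Gamma=e^{F\tau}\diag(G_1,\dots,G_N)$ and $F=\diag(F_1,\dots,F_N)$. The matrix $\Phi_S$ is $e^{F\tau}$ times the block matrix $[J_{ij}]$ with its block rows $i\in S$ replaced by those of the identity. Hence
\begin{align}
\Phi_S=\Phi_\emptyset-\sum\nolimits_{i\in S}\Delta_i,\qquad\Delta_i\triangleq\Phi_\emptyset-\Phi_{\{i\}}.\label{affine}
\end{align}

A \emph{word} is a finite or infinite list $w=(S_1,S_2,\dots)$ of subsets of $\mathcal V$ in which consecutive sets are disjoint. For a word of length $m$ we put $\Phi_w=\Phi_{S_1}\cdots\Phi_{S_m}$. The empty word has $\Phi_w=I$, and its last set is taken to be $\emptyset$.

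A word of length $m$ describes an $h$-schedule read backwards: $S_l$ skips the point $(m-l)\tau$, and nobody skips from $m\tau$ on. Applying \eqref{allow} at time $m\tau$ with $x(0)=0$ gives
\begin{align}
\|H_1\Phi_w\|\le M\quad\text{for every finite word }w.\label{bounded}
\end{align}
Next take $\xi(0)=0$ and use $x(0)=Z^mx(m\tau)$. For every infinite word we obtain
\begin{align}
I_n=\sum\nolimits_{l\ge1}H_1\Phi_{S_1}\cdots\Phi_{S_{l-1}}\Gamma D_{S_l^c}CZ^l,\label{repro}
\end{align}
because, by \eqref{step} and \eqref{allow}, the $m$-th partial sum is within $M\|Z^m\|$ of $I_n$.

A \emph{relation} is a series $r(z)=\sum_{l\ge0}r_lz^l$ with bounded coefficients $r_l\in\C^{1\times N}$ such that
\begin{align*}
\sum\nolimits_{l\ge0}r_lCZ^l=0 .
\end{align*}
The following lemma is the main step. Its constants depend on neither $M$ nor $N$, because the norm is built from the observer itself.

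\begin{lem}\label{lemrel}
Let $z_0=\mathrm j/33$. There are a subspace $\mathcal W\subseteq\C^{1\times N}$ and a norm $\nB{\cdot}$ on it with the following properties.
\begin{enumerate}
\item $\mathcal W$ contains the rows of $H_1\Phi_\emptyset^l\Gamma$ for all $l\ge0$.
\item For every $u\in\mathcal W$ there is a relation $r$ with coefficients in $\mathcal W$ such that
\begin{align}
r(z_0)=u,\qquad\nB{r(z)}\le\frac{28\nB{u}}{1-|z|}\quad(|z|<1).\label{interp}
\end{align}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
\emph{Step 1: Relations from one skipped sample.} Consider all pairs $(\eta,S)$ in which $\eta=v^TH_1\Phi_w$, the vector $v\in\R^n$ has norm at most one, and $w$ is a finite word with last set $S$.

For $i\notin S$, write \eqref{repro} for the words $(w,\emptyset,\emptyset,\dots)$ and $(w,\{i\},\emptyset,\dots)$. Subtract, multiply by $v^T$ and cancel a power of $Z$. This shows that
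\begin{align*}
r^{\eta,i}(z)=\eta\Gamma D_{\{i\}}+\sum\nolimits_{l\ge1}z^l\,\eta\Delta_i\Phi_\emptyset^{l-1}\Gamma
\end{align*}
is a relation, its coefficients being bounded by \eqref{bounded}.

Define the real numbers $a_i=\eta\Gamma e_i$ and $b_i=\eta\Delta_i\Gamma e_i$. For complex $\delta_i$ with $|\delta_i|\le1$, and with all sums taken over $i\notin S$, we have the relation
\begin{align}
\sum\delta_ir^{\eta,i}(z)=\sum\delta_i(a_i+b_iz)e_i^T+\sum\nolimits_{l\ge1}q_lz^l,\label{split}
\end{align}
where
\begin{align*}
q_1&=\sum\delta_i\,\eta\Delta_i\Gamma(I-D_{\{i\}}),\\
q_l&=\sum\delta_i\,\eta\Delta_i\Phi_\emptyset^{l-1}\Gamma,\qquad l\ge2 .
\end{align*}

\emph{Step 2: The norm.} Let $\mathcal B$ be the convex hull of the rows
\begin{align}
\sum\nolimits_{i\notin S}\delta_i(a_i+b_iz_0)e_i^T\label{gen}
\end{align}
over all pairs $(\eta,S)$ and all such $\delta$. This set is convex and balanced, and it is bounded by \eqref{bounded}. Its gauge $\nB{\cdot}$ is therefore a norm on its span $\mathcal W$. Multiplying the coordinates of a row by numbers of modulus at most one maps $\mathcal B$ into itself.

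Since $a_i,b_i$ are real and $z_0$ is imaginary,
\begin{align}
|a_i|\le|a_i+b_iz_0|,\qquad|b_i|\le33\,|a_i+b_iz_0|.\label{ab}
\end{align}
The first inequality gives
\begin{align}
\eta\Gamma D_{S^c}\in\mathcal B\quad\text{for every pair }(\eta,S),\label{free}
\end{align}
which proves the first assertion.

\emph{Step 3: The remainder.} We claim that
\begin{align}
q_1\in16\,\mathcal B,\qquad q_l\in4\,\mathcal B\quad(l\ge2).\label{qbound}
\end{align}
The real and imaginary parts of $\delta$ are convex combinations of sign vectors. It thus suffices to obtain the constants $8$ and $2$ when $\delta_i=\pm1$. Let $T_\pm=\{i\notin S:\delta_i=\pm1\}$. By \eqref{affine},
\begin{align*}
q_l=\eta\Phi_{T_-}\Phi_\emptyset^{l-1}\Gamma-\eta\Phi_{T_+}\Phi_\emptyset^{l-1}\Gamma,\qquad l\ge2.
\end{align*}
The lists $(w,T_\pm,\emptyset,\dots,\emptyset)$ are words that end with $\emptyset$, so both terms lie in $\mathcal B$ by \eqref{free}.

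For $q_1$ we use random decoupling, as in \cite{bt}. Let $P$ be a uniformly random subset of $\mathcal V$. Then $\mathbb E[\mathbf 1_{i\in P}D_{P^c}]=\frac14(I-D_{\{i\}})$, and \eqref{affine} gives
\begin{align*}
q_1=4\,\mathbb E\big[\eta\Phi_{T_-\cap P}\Gamma D_{P^c}-\eta\Phi_{T_+\cap P}\Gamma D_{P^c}\big].
\end{align*}
For $T=T_\pm\cap P$, \eqref{free} applied to the word $(w,T)$ shows that $\eta\Phi_T\Gamma D_{T^c}\in\mathcal B$. Since $P^c\subseteq T^c$, also $\eta\Phi_T\Gamma D_{P^c}\in\mathcal B$. This proves \eqref{qbound}.

\emph{Step 4: Iteration.} Let $u$ be the row \eqref{gen} and $r$ the relation \eqref{split}. By \eqref{ab} and \eqref{qbound}, we have $\nB{r_0}\le1$, $\nB{r_1}\le49$ and $\nB{r_l}\le4$ for $l\ge2$. Consequently
\begin{align*}
\nB{r(z)}&\le\frac{1+48|z|-45|z|^2}{1-|z|}\le\frac{13.8}{1-|z|},\\
\nB{r(z_0)-u}&\le\frac{16}{33}+\frac{4}{33\cdot32}<0.49 .
\end{align*}
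Take convex combinations and rescale. Every $u\in\mathcal W$ then has a relation $r$ with $\nB{r(z_0)-u}\le\frac12\nB{u}$, with $\nB{r(z)}\le14\nB{u}/(1-|z|)$, and with coefficients of norm at most $50\nB{u}$. Apply this to the residual $u-r(z_0)$, and so on. The resulting series converges uniformly in its coefficients, and its sum is a relation satisfying \eqref{interp}.
\end{IEEEproof}

\begin{thm}\label{thmconv}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $h$ be allowable for some observer \eqref{obs} on an arbitrary graph. Let $\mathcal X\neq\{0\}$ be $A$-invariant and put $p=\dim C\mathcal X\le N$. Then $p\ge1$ and
\begin{align}
\ell_h(A|\mathcal X)\le p\Big(11+3\ln\frac{\dim\mathcal X}{p}\Big).\label{convgen}
\end{align}
If the eigenvalues of $A|\mathcal X$ are real, then also
\begin{align}
\ell_h(A|\mathcal X)\le24\,p .\label{convreal}
\end{align}
\end{thm}

\begin{IEEEproof}
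By Remark~\ref{remrestrict} we may take $\mathcal X=\R^n$. Let $d\le p$ be the dimension of $\mathcal WC=\{uC:u\in\mathcal W\}$. Equation \eqref{repro} with all $S_l=\emptyset$, together with Lemma~\ref{lemrel}, shows that $d\ge1$. It also shows that $(Z,Y)$ is observable whenever the rows of $Y$ span $\mathcal WC$.

We choose these rows as in Auerbach's lemma. Fix any basis of $\mathcal WC$. Among all $u_1,\dots,u_d$ in the closed unit ball of $\mathcal W$, take those for which the determinant of $u_1C,\dots,u_dC$ has the largest modulus, and put $Y=\col(u_1C,\dots,u_dC)$. Let $r^{(k)}$ be the relation of Lemma~\ref{lemrel} for $u_k$. Define the $d\times d$ matrix $R(z)=\sum_lR_lz^l$ by
\begin{align*}
\col\big(r^{(1)}(z)C,\dots,r^{(d)}(z)C\big)=R(z)Y,
\end{align*}
and let $f=\det R$. Maximality gives $|f(z)|\le\prod_k\nB{r^{(k)}(z)}$. Thus
\begin{align}
f(z_0)=1,\qquad|f(z)|\le\Big(\frac{28}{1-|z|}\Big)^d .\label{fbound}
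\end{align}

We next locate zeros of $f$. Since $\sum_lR_lYZ^l=0$,
\begin{align*}
R(z)Y=\sum\nolimits_lR_lY(z^lI-Z^l)=Q(z)(zI-Z),
\end{align*}
where $Q(z)=\sum_lR_lY\sum_{0\le k<l}z^kZ^{l-1-k}$ is holomorphic for $|z|<1$. By observability there are polynomial matrices $U,V$ with $U(z)(zI-Z)+V(z)Y=I$. Therefore
\begin{align*}
\begin{bmatrix}U&V\\-Q&R\end{bmatrix}
\begin{bmatrix}zI-Z&0\\Y&I_d\end{bmatrix}
=\begin{bmatrix}I_n&V\\0&R\end{bmatrix}.
\end{align*}
Taking determinants shows that $\det(zI-Z)$ divides $f$. So $f$ vanishes, with multiplicities, at the points $z_j=e^{-h\lambda_j/2}$, $j=1,\dots,n$. Note that $\ell_h(A)=\sum_{j=1}^n(1-|z_j|^2)$.

To prove \eqref{convgen}, let $\varrho=(1-\frac d{2n})^{1/2}$, so that $1-\varrho\ge\frac d{4n}$. Apply Lemma~\ref{lemjensen} to $\phi(\zeta)=f(\varrho\zeta)$, with $B=(112n/d)^d$ and $|\zeta_0|\le\sqrt2/33$. Since
\begin{align*}
1-|z_j|^2\le1-\varrho^2+\max\{0,1-|z_j/\varrho|^2\},
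\end{align*}
we obtain
\begin{align*}
\ell_h(A)\le\frac d2+2.2\,d\ln\frac{112n}{d}\le d\Big(11+3\ln\frac nd\Big).
\end{align*}
The last expression increases with $d$ on $(0,n]$, and $d\le p\le n$.

To prove \eqref{convreal}, substitute $z=(1+3\zeta)/4$. Then
\begin{align}
1-|z|^2=\tfrac13|1-z|^2+\tfrac34(1-|\zeta|^2).\label{horo}
\end{align}
For $|\zeta|<1$ this gives $|1-z|^2\le6(1-|z|)$. By \eqref{fbound}, the function $\phi(\zeta)=(1-z)^{2d}f(z)$ is bounded by $168^d$. Its modulus is at least one at $\zeta_0=(4z_0-1)/3$, and $|\zeta_0|<0.336$.

The points $z_1,\dots,z_n$ now lie in $(0,1)$. They correspond to points $\zeta_j$ in the unit disk, and $(1-z_j)^2\le1-z_j^2$. Hence \eqref{horo} yields $1-z_j^2\le\frac98(1-\zeta_j^2)$. Lemma~\ref{lemjensen} gives
$\ell_h(A)\le\frac98\cdot4.03\cdot d\ln168<24d$.
\end{IEEEproof}

\begin{rem}
The proof uses only that the errors are uniformly bounded when agents on a common grid miss isolated samples. Constant gains are essential. If the eigenvalues are real, any $n$ time-stamped samples of an observable scalar output determine the state. The theorem makes no claim about gains that depend on the elapsed time, such as those in \cite{sferlazza}.
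\end{rem}

The case $N=1$ already limits the observer of \cite{wpg}, even with a common clock. Let $(A_{oi},C_{oi})$ be the observable part of $(A,C_i)$.

\begin{Corollary}\label{corwpg}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let the eigenvalues of $A$ be real. Suppose that, for some choice of its gains, the observer of \cite{wpg} converges exponentially, uniformly over common sampling sequences with intervals in $(0,h]$. Then $\ell_h(A_{oi})\le24$ for every $i\in\mathcal V$.
\end{Corollary}
\begin{IEEEproof}
In \cite{wpg}, $M_i$ projects onto the unobservable subspace of agent $i$. The observable part of the error therefore obeys
$\dot{\tilde x}_{oi}(t)=A_{oi}\tilde x_{oi}(t)+L_{oi}C_{oi}\tilde x_{oi}(t_k)$.
This is the error equation of a one-agent observer \eqref{hold} for $(A_{oi},C_{oi})$. Delaying the first sample by at most $h$ changes only the constant in \eqref{allow}, so \eqref{convreal} applies with $p=1$.
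\end{IEEEproof}

\subsection{Application to the Sampling Limit Problem}

Let $g$ be the largest geometric multiplicity of an eigenvalue of $A$. For real spectra, the number of agents that a given $h$ requires is now determined up to an absolute factor.

\begin{thm}\label{thmnumber}
Let Assumptions~\ref{a1}--\ref{a3} hold, let the eigenvalues of $A$ be real, and let $h>0$.
\begin{enumerate}
\item If $N<\max\{g,\ell_h(A)/24\}$, then $h$ is not allowable for any outputs and any observer \eqref{obs}.
\item If $N\ge g+4\ell_h(A)$, then there are outputs and an observer \eqref{hold} for which $h$ is allowable.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
If $N<g$, some eigenvector of $A$ lies in $\Ker C$, which contradicts $p\ge1$ in Theorem~\ref{thmconv}. The rest of the first assertion is \eqref{convreal}.

For the second, write $A$ as a direct sum of $g$ cyclic matrices. Each of them is similar to a lower bidiagonal matrix with ones below the diagonal and its eigenvalues, in decreasing order, on the diagonal. Cut each diagonal into consecutive groups, closing a group as soon as $h$ times its sum reaches $3/8$. Every group is then a single eigenvalue or has sum less than $3/(4h)<\pi/(4h)$.

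Apart from at most $g$ final groups, each group contributes at least $1-e^{-3/8}>1/4$ to $\ell_h(A)$, because $1-e^{-s}$ is subadditive. So there are at most $g+4\ell_h(A)$ groups. The diagonal block of each group is observable from its last coordinate. Give each block to a different agent, and apply Lemma~\ref{lemdesign} with $\omega=0$.
\end{IEEEproof}

In applications an agent often cannot sense certain modes. Let $\mathcal U_1,\dots,\mathcal U_N$ be $A$-invariant subspaces with $\bigcap_i\mathcal U_i=\{0\}$, and admit only outputs with $C_i\mathcal U_i=\{0\}$. The subspace $\mathcal X_{\mathcal I}=\bigcap_{i\notin\mathcal I}\mathcal U_i$ can be sensed only by the agents in $\mathcal I$. With $\mathcal X_{\mathcal V}=\R^n$, define
\begin{align}
\sigma=\max_{\emptyset\ne\mathcal I\subseteq\mathcal V}\frac{\tr(A|\mathcal X_{\mathcal I})}{|\mathcal I|}.\label{sigma}
\end{align}
Let $h^\star$ be the supremum of the allowable $h$ over all admitted outputs and all observers \eqref{obs}.

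\begin{thm}\label{thmhall}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $A$ have distinct eigenvalues and spectral radius $\rho$. Put $K=24$ if the eigenvalues are real, and $K=11+3\ln n$ otherwise. Then
\begin{align*}
h^\star\ge\frac{\pi}{4(\sigma+3\rho)},\qquad\min\Big\{h^\star,\frac1\rho\Big\}\le\frac{2K}{\sigma}.
\end{align*}
In particular, $2/3\le\sigma h^\star\le2K$ whenever $\sigma>2K\rho$.
\end{thm}
\begin{IEEEproof}
Let $h\le1/\rho$ be allowable. Since $1-e^{-s}\ge s/2$ on $[0,1]$ and $\dim C\mathcal X_{\mathcal I}\le|\mathcal I|$, Theorem~\ref{thmconv} gives $\frac h2\tr(A|\mathcal X_{\mathcal I})\le K|\mathcal I|$. This is the second inequality.

For the first, call the minimal nonzero real invariant subspaces \emph{modes}. As the eigenvalues are distinct, every invariant subspace is a direct sum of modes. Regard a mode $\mathcal M$ as a job of size $\tr(A|\mathcal M)\le2\rho$, permitted to those agents $i$ with $\mathcal M\not\subseteq\mathcal U_i$.

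The jobs that are permitted only to agents in $\mathcal I$ have total size $\tr(A|\mathcal X_{\mathcal I})\le\sigma|\mathcal I|$. By the max-flow min-cut theorem, the jobs can be split with all loads at most $\sigma$. Lemma~\ref{lemlst} then assigns whole modes to agents, so that $A$ becomes block diagonal with $\tr A_i\le\sigma+2\rho$.

Each $A_i$ is cyclic, so $(A_i,c_i)$ is observable for some row $c_i$. The output $C_i=c_iE_i^T$ vanishes on every mode not assigned to $i$, and hence on $\mathcal U_i$. Lemma~\ref{lemdesign} applies whenever $h(\sigma+3\rho)<\pi/4$.

The last assertion follows from the two inequalities and $K\ge11$.
\end{IEEEproof}

Without sensing constraints, $\sigma=\tr A/N$. For distinct real eigenvalues, $h^\star$ is thus of order $N/\tr A$ as long as $N<\tr A/(48\rho)$, on a directed ring as well as on a complete graph.

\subsection{Systems without a Sampling Limit}

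We now fix the outputs and drop Assumption~\ref{a2}. Call an $A$-invariant subspace $\mathcal X\ne\{0\}$ \emph{blocking} if
\begin{align}
\langle A,\mathcal X\cap\Ker C_i\rangle=\mathcal X\quad\text{for every }i\in\mathcal V.\label{blocking}
\end{align}
Joint observability excludes only those blocking subspaces that lie in every $\Ker C_i$. Algorithm~\ref{alg} searches for an arbitrary one in at most $n$ steps.

\begin{algorithm}
\caption{Test for a sampling limit}\label{alg}
\begin{algorithmic}
\State \textbf{1.} Set $\mathcal X_0=\R^n$ and $k=1$.
\State \textbf{2.} Look for an agent $i_k$ such that $\mathcal X_k\triangleq\langle A,\mathcal X_{k-1}\cap\Ker C_{i_k}\rangle$ differs from $\mathcal X_{k-1}$.
\State \textbf{3.} If there is none, stop: $\mathcal X_{k-1}$ is blocking.
\State \textbf{4.} If $\mathcal X_k=\{0\}$, stop with success. Otherwise increase $k$ and return to 2.
\end{algorithmic}
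\end{algorithm}

\begin{thm}\label{thmunlimited}
Under Assumptions~\ref{a1} and \ref{a3}, the following statements are equivalent.
\begin{enumerate}
\item Every $h>0$ is allowable for some observer \eqref{obs}.
\item There is no blocking subspace.
\item Some run of Algorithm~\ref{alg} succeeds.
\item For one observer \eqref{obs} with $\dim\xi_i=n$, every $h>0$ is allowable, and on every $h$-schedule the errors vanish for $t>nNh$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
If 2) holds, every run succeeds, so 3) holds. Also 4) implies 1).

\emph{1) implies 2).} Suppose that there is a blocking subspace. By Remark~\ref{remrestrict} we may assume that it is $\R^n$. Let $\Pi_i$ be the orthogonal projector onto $\Ker C_i$. For a row $v\ne0$, the analytic function $\theta\mapsto ve^{A\theta}\Pi_i$ is not identically zero, by \eqref{blocking}. Compactness gives $c>0$ with
\begin{align}
\max_{1\le\theta\le2}\|ve^{A\theta}\Pi_i\|\ge c\|v\|\quad\text{for all }v\text{ and }i.\label{survive}
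\end{align}
Choose $\Theta>0$ such that $2\|e^{-A\Theta}\|\le c^N$.

Take any observer \eqref{obs} and a unit row $v_0$. We build a schedule backwards from a final time $T$, maintaining an identity
\begin{align*}
v_0\big(x(T)-\hat x_1(T)\big)=v\,x(t)-\eta\,\xi(t)
\end{align*}
that starts with $t=T$ and $v=v_0$. Moving $t$ back over an interval of length $\theta$ without samples replaces $v$ by $ve^{A\theta}$. Moving it back over an instant at which only agent $i$ samples changes $v$ by a combination of the rows of $C_i$, and so leaves $v\Pi_i$ unchanged.

By \eqref{survive}, we can therefore place a sample of agent $i$ between one and two time units earlier, in such a way that the new $v$ has norm at least $c$ times the old one. Do this for $i=1,\dots,N$, and then move back by $\Theta$ without sampling. This round at least doubles $\|v\|$.

After $m$ rounds, take the current time as the origin, and let all agents sample at $T,T+1,\dots$. The result is a $(2N+\Theta)$-schedule. With $\xi(0)=0$ and $x(0)=v^T/\|v\|$ we get $\|\tilde x_1(T)\|\ge2^m$. Since $m$ is arbitrary, $h=2N+\Theta$ is not allowable. This number does not depend on the observer, so 1) fails.

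\emph{3) implies 4).} Let the run end with $\mathcal X_m=\{0\}$. Choose coordinates $x=\col(x^1,\dots,x^m)$ in which $\mathcal X_k$ is given by $x^1=0,\dots,x^k=0$. Then $A$ is block lower triangular. Since $\mathcal X_{k-1}\cap\Ker C_{i_k}\subseteq\mathcal X_k$, there are matrices $Q_k,Q_{kl}$ such that
\begin{align*}
x^k=Q_ky_{i_k}+\sum\nolimits_{l<k}Q_{kl}x^l .
\end{align*}
Let $\dot{\hat x}_i=A\hat x_i$ between the samples of agent $i$. At its samples, let
\begin{align*}
\hat x_i^k(t^+)=\begin{cases}Q_ky_i(t)+\sum_{l<k}Q_{kl}\hat x_i^l(t),&i=i_k,\\ \hat x^k_{\pi_{i_k}(i)}(t),&i\ne i_k.\end{cases}
\end{align*}

Order the $mN$ error blocks $\tilde x_i^k$ first by $k$ and then by the depth of $i$ in the tree of $i_k$. Each sample overwrites a block with a linear function of earlier blocks, and between samples the block is driven only by itself and earlier blocks. For $t>t_0^i$, its norm is therefore at most a constant times the supremum of the norms of the earlier blocks over $[\max\{0,t-h\},t]$. The constant depends on $h$ but not on the schedule. For $t\le t_0^i$ we have $\tilde x_i(t)=e^{At}\tilde x_i(0)$.

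By induction, all blocks are bounded by a constant times $\|\tilde x(0)\|$, and the $j$-th block in the order vanishes for $t>jh$. Since $m\le n$, this proves 4).
\end{IEEEproof}

For scalar outputs, each step of Algorithm~\ref{alg} lowers the dimension by exactly one, so success forces real eigenvalues. A single unstable oscillatory mode thus imposes a finite sampling limit on every network of unsynchronized scalar sensors with constant gains.

\section{Numerical Examples}\label{sec4}

The values below follow from the results of Section~\ref{sec3}. No simulation is involved.

\emph{Example 1:} Take any strongly connected graph, $n=100N$ and $A=\frac1n\diag(1,\dots,n)$. Let $C_i$ have the entry $1$ in the columns $j\equiv i\pmod N$ and a small entry $\varepsilon>0$ elsewhere. For $\varepsilon=0$ each agent has a block of trace at most $50.5$. By Lemma~\ref{lemdesign}, the value $h=0.0155<\pi/202$ is allowable for \eqref{hold}, \eqref{gains} when $\varepsilon$ is small enough.

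On the other hand, comparison with an integral gives
\begin{align*}
\ell_h(A)>100N\Big(\frac h2-\frac{h^2}6\Big).
\end{align*}
By Theorem~\ref{thmconv}, no scalar outputs and no observer \eqref{obs} allow $h=0.6$.

Every pair $(A,C_i)$ is observable here, so the agents of \cite{wpg} would not cooperate. By Corollary~\ref{corwpg}, that observer fails at $h=0.6/N$ for all gains, even with a common clock. It loses a factor of more than $N/39$ against \eqref{gains}.

\emph{Example 2:} Let two agents read each other, and let
\begin{align*}
A=\diag(1,2),\qquad C_1=[\,1\;\;\varepsilon\,],\qquad C_2=[\,1\;\;1\,].
\end{align*}
For $\varepsilon=0$, Algorithm~\ref{alg} gives $\mathcal X_1=\operatorname{span}\{e_2\}$ and $\mathcal X_2=\{0\}$, so there is no sampling limit. For $0<\varepsilon<1$, agent 1 observes more of the state. However, neither kernel is invariant, so $\R^2$ is blocking and the limit is finite.

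This limit is due to the separate clocks. As $C$ is invertible, $x=Q_1y_1+Q_2y_2$ for some columns $Q_1,Q_2$. Let $\dot z_i=Az_i$ and $\dot{\hat x}_i=A\hat x_i$ between samples, with updates $z_i^+=Q_iy_i$ and $\hat x_i^+=z_1+z_2$. With a common clock, both estimates are exact after the second sample, however long the intervals are.

\section{Conclusions}\label{sec5}

We have studied constant-gain distributed observers for systems whose eigenvalues all have positive real parts, when the agents have no common clock. For real eigenvalues and freely chosen scalar outputs, the number of agents needed for a sampling bound $h$ is of order $g+\ell_h(A)$ on every strongly connected graph. Additional observer states and links can reduce this number by at most an absolute factor. For given outputs on such a graph, a finite sampling limit exists exactly when there is a blocking subspace.

Three questions remain open. We do not know whether the logarithm in \eqref{convgen} is needed. The quantitative bounds do not cover agents that sample several outputs at once. Finally, the matching lower bounds rely on a choice of the outputs, and the size of a finite limit for arbitrary fixed $C_1,\dots,C_N$ is not determined here.

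\appendices
\section{}\label{appa}

\begin{IEEEproof}[Proof of Lemma~\ref{lemloop}]
It suffices to verify \eqref{iss} for $d=0$. Indeed, the input on $[t_k,t_{k+1})$ changes $z$ on that interval, and $z(t_{k+1})$, by at most $e^{\|A_0\|h}$ times the integral of $\|d\|$ so far. Superposition then gives \eqref{iss}.

1) In complex Schur coordinates the loop is a cascade of scalar loops $\dot z=\lambda z-(\lambda+\epsilon)z(t_k)$, so it is enough to treat one of these. For $0\le s\le t_{k+1}-t_k$,
\begin{align*}
z(t_k+s)=\big(1-\epsilon\psi(s)\big)z(t_k),\qquad\psi(s)=\int_0^se^{\lambda\theta}d\theta .
\end{align*}
Here $\re\psi(s)\ge s\cos1\ge s/2$ and $|\psi(s)|\le se^{h\re\lambda}$. If $2\epsilon he^{2h\re\lambda}\le1$, then
$|1-\epsilon\psi(s)|^2\le1-\epsilon s/2\le e^{-\epsilon s/2}$, as required.

2) If $A_0$ is $1\times1$, take $l=-(A_0+\epsilon)/c$ and use the first part with $\omega=0$. Otherwise let $P>0$ solve $A_0^TP+PA_0=c^Tc$, and take $l=-P^{-1}c^T$. Then $\bar A=A_0+lc=-P^{-1}A_0^TP$ is Hurwitz.

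Take $t_0=0$, and put $y=cz$ and $w(t)=y(t)-y(t_k)$. The loop reads $\dot z=\bar Az-lw$. The transfer function $T(s)=-c(sI-\bar A)^{-1}l$ from $w$ to $y$ satisfies
\begin{align*}
1-T(s)=\frac{\det(sI-A_0)}{\det(sI-\bar A)}=\prod_\lambda\frac{s-\lambda}{s+\bar\lambda},
\end{align*}
where $\lambda$ runs over the eigenvalues of $A_0$. At $s=\mathrm j\nu$ each factor has modulus one and differs from one by $2\re\lambda/|\mathrm j\nu+\bar\lambda|$.

With $E=\tr A_0$, it follows that $|T(\mathrm j\nu)|\le2$ for all $\nu$, and that $|T(\mathrm j\nu)|\le2E/(|\nu|-\omega)$ for $|\nu|>\omega$. Use the first bound for $|\nu|\le E+\omega$ and the second elsewhere. This gives
\begin{align*}
\sup\nolimits_\nu|\nu T(\mathrm j\nu)|\le2(E+\omega)<\frac{\pi}{2h}.
\end{align*}
The function $sT(s)$ is proper and stable. Hence, for small $\alpha>0$, the matrix $\bar A+\alpha I$ is Hurwitz, and $\kappa=\sup_{\re s\ge-\alpha}|sT(s)|$ satisfies $2he^{\alpha h}\kappa<\pi$.

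Write $\|w\|_t^2=\int_0^te^{2\alpha s}|w(s)|^2ds$. Then $\|\dot y\|_t\le\kappa\|w\|_t+M_0\|z(0)\|$ for a constant $M_0$. On each sampling interval, $w$ starts from zero and $\dot w=\dot y$. Wirtinger's inequality therefore gives $\|w\|_t\le\frac{2h}\pi e^{\alpha h}\|\dot y\|_t$.

These two inequalities bound $\|w\|_t$ by a multiple of $\|z(0)\|$, uniformly in $t$ and in the sampling sequence. Variation of constants in $\dot z=\bar Az-lw$ and the Cauchy--Schwarz inequality then yield $\|z(t)\|\le Me^{-\alpha t}\|z(0)\|$.
\end{IEEEproof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{park} S.~Park and N.~C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, pp.~561--576, 2017.

\bibitem{wangmorse} L.~Wang and A.~S. Morse, ``A distributed observer for a time-invariant linear system,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~7, pp.~2123--2130, 2018.

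\bibitem{mitra} A.~Mitra and S.~Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~11, pp.~3689--3704, 2018.

\bibitem{han} W.~Han, H.~L. Trentelman, Z.~Wang, and Y.~Shen, ``A simple approach to distributed observer design for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~1, pp.~329--336, 2019.

\bibitem{kim} T.~Kim, C.~Lee, and H.~Shim, ``Completely decentralized design of distributed observer for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, pp.~4664--4678, 2020.

\bibitem{li} Y.~Li, S.~Phillips, and R.~G. Sanfelice, ``Robust distributed estimation for linear systems under intermittent information,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~4, pp.~973--988, 2018.

\bibitem{bertollo} R.~Bertollo, P.~Mill\'an, L.~Orihuela, A.~Seuret, and L.~Zaccarian, ``Distributed hybrid observer with prescribed convergence rate for a linear plant using multi-hop decomposition,'' arXiv:2203.10817, 2022.

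\bibitem{wlm} L.~Wang, J.~Liu, and A.~S. Morse, ``A hybrid observer for estimating the state of a distributed linear system,'' arXiv:2208.02936, 2022.

\bibitem{dolee} Y.~J. Do and J.~G. Lee, ``A distributed observer with random agent activations over random communication networks,'' arXiv:2611.11392, 2026.

\bibitem{wpg} S.~Wang, Y.-J. Pan, and M.~Guay, ``Distributed state estimation for linear time-invariant systems with aperiodic sampled measurement,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~11, no.~4, pp.~1835--1844, 2024. arXiv:2211.05223.

\bibitem{ferrante} F.~Ferrante, F.~Gouaisbaut, R.~G. Sanfelice, and S.~Tarbouriech, ``State estimation of linear systems in the presence of sporadic measurements,'' \emph{Automatica}, vol.~73, pp.~101--109, 2016.

\bibitem{ferranteseuret} F.~Ferrante and A.~Seuret, ``Observer design for linear aperiodic sampled-data systems: A hybrid systems approach,'' arXiv:2102.10652, 2021.

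\bibitem{karafyllis} I.~Karafyllis, T.~Ahmed-Ali, and F.~Giri, ``A note on sampled-data observers,'' arXiv:1911.07601, 2019.

\bibitem{wsc} S.~Wang, Z.~Shu, and T.~Chen, ``Distributed time- and event-triggered observers for linear systems: Non-pathological sampling and inter-event dynamics,'' arXiv:2105.02200, 2021.

\bibitem{nair} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, pp.~413--436, 2004.

\bibitem{elia} N.~Elia, ``Remote stabilization over fading channels,'' \emph{Syst. Control Lett.}, vol.~54, no.~3, pp.~237--249, 2005.

\bibitem{sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, pp.~1453--1464, 2004.

\bibitem{lst} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Math. Program.}, vol.~46, pp.~259--271, 1990.

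\bibitem{mirkin} L.~Mirkin, ``Some remarks on the use of time-varying delay to model sample-and-hold circuits,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~6, pp.~1109--1112, 2007.

\bibitem{freudenberg} J.~S. Freudenberg and D.~P. Looze, ``Right half plane poles and zeros and design tradeoffs in feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~30, no.~6, pp.~555--565, 1985.

\bibitem{bt} J.~Bourgain and L.~Tzafriri, ``Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis,'' \emph{Israel J. Math.}, vol.~57, pp.~137--224, 1987.

\bibitem{sferlazza} A.~Sferlazza, S.~Tarbouriech, and L.~Zaccarian, ``Time-varying sampled-data observer with asynchronous measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~2, pp.~869--876, 2019.

\end{thebibliography}

\end{document}
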